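# The Value of One Bit for Monitoring Dynamic Systems

Claude

*Autonomous unpublished manuscript*

## Abstract

Even-Dar, Kakade and Mansour showed that the belief state of a hidden Markov model can be tracked with an inaccurate model when the *value of observation* is positive. This requires a sensor with as many symbols as there are states. We show that a single generic bit can take its place, whatever the dynamics.

Attach to any $N$-state system one fixed binary sensor with slightly perturbed biases, and ignore its readings during a periodic pause. With high probability the Bayes filter then forgets its initial belief exponentially fast, with a time constant polynomial in $N$. Under model error $\epsilon$, the belief can be tracked indefinitely with KL error $\mathrm{poly}(N)\sqrt{\epsilon}\log(1/\epsilon)$. For sensors that are never paused, any fixed accuracy is reached in polynomial time with $O(\log N)$ symbols, and in quasipolynomial time with three.

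## 1 Introduction

An agent that cannot see the state of a system maintains a *belief state*, the conditional distribution of the state given its observations. If its model or its initial belief is wrong, the computed belief may drift away from the true one. The drift is controlled when the dynamics mix quickly [Boyen & Koller, 1998] or when the observations are informative [Even-Dar et al., 2007]. The second condition is attractive because the user chooses the sensor.

Even-Dar et al. measure a sensor by its value of observation $\gamma$, the smallest factor by which the observation matrix can scale an $L_1$ norm. With transition error $\epsilon$ they track the belief with KL error of order $\gamma^{-1}\sqrt{\epsilon}\log(N/\epsilon)$, and they ask whether a weaker condition would do. The question matters because $\gamma=0$ whenever there are fewer symbols than states. For one fixed sensor that must serve all dynamics, nothing weaker is possible (Proposition 3.4). We therefore let the dynamics be arbitrary and ask about a *typical* sensor.

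An example shows the difficulty. Split the states into two groups, and suppose the system never leaves the group in which it starts. Attach a sensor that outputs 1 in state $s$ with probability $h(s)$, where $h$ is drawn once at random. If the system mixes quickly inside each group, the frequency of ones reveals the group. Otherwise the frequency may wander on every time scale, and this can hide the group.

For general processes it can hide the group forever. Let each group have two states, and let the process alternate between them by independent tosses of a coin whose bias is drawn uniformly at the start. The limiting frequency is then uniform on an interval, and the intervals of the two groups may overlap. Our key result, Theorem 3.7, says that a Markov chain on $N$ states can keep up such a disguise for only polynomially many steps. This holds even if the transitions and the groups change with time.

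Our main theorem follows from it. After one randomly perturbed bit is added to *any* hidden Markov model, the monitor of Even-Dar et al. has a guarantee of their form, with a polynomial in $N$ in place of $1/\gamma$. We assume nothing about mixing, rank, sparsity or the smallest transition probability. The original sensor may be absent altogether.

The theorem has two limitations. First, the degree of the polynomial is an absolute constant, but our proof makes it very large. Second, the agent must ignore the bit during a periodic pause, which may be an arbitrarily small fraction of the time. Observations can create memory as well as remove it [Kaijser, 1975], so what the bit has to reveal could depend on the bit itself. The pause breaks this circle. Section 4 does without it, at a cost in symbols or time and with a guarantee on average over the sensor.

**Related Work.** Golowich et al. (2022) proved exponential forgetting when $\gamma>0$. For $\gamma=0$, observability gives forgetting without a rate [van Handel, 2009]. Recent bounds on the effect of model error assume stability or mixing [González et al., 2026; Zolnouri & Cayci, 2026]. With few symbols, it is common to assume that several consecutive observations are jointly informative [Liu et al., 2022]. Conditions of this kind have been verified for random or perturbed sensors when the transition matrix is sparse and well conditioned [Sharan et al., 2017; Bhaskara et al., 2019]. We know of no earlier polynomial bound for a bounded alphabet and arbitrary dynamics. The closest analogues concern deterministic transitions: generic scalar measurements [Takens, 1981], and automata with arbitrary graphs and random labels [Freund et al., 1997].

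We borrow several techniques. The error recursion follows Even-Dar et al., and exterior products were used for filters by Atar and Zeitouni (1997). Splitting an inhomogeneous chain into nearly closed classes goes back to Blackwell (1945). Choosing a noise level at which posterior correlations are small, and integrating by parts there, is familiar in Bayesian inference [Montanari, 2008; Barbier & Panchenko, 2022]. Our amplification step conditions on a rare event, as in Raz (1998).

**Outline.** Section 2 fixes notation. Section 3 describes the monitor, states the main theorem and proves it. Section 4 treats sensors that are never paused, and Section 5 lists open problems.

## 2 Preliminaries

A hidden Markov model (HMM) has a state set $S$ of size $N\ge2$, a transition matrix $P$, and observation distributions $O(\cdot|s)$ on a finite alphabet. At time $t$ the state $s_t$ emits $o_t$ and then moves to $s_{t+1}$. The belief state is the law of $s_t$ given the observations before time $t$. Its value at time 0 is $b_0$. We write $\mathtt{Uni}$ for the uniform distribution, and logarithms are natural.

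A *Markov chain* may have transitions that vary with time. Reweighting its law by a product of functions of consecutive states gives another Markov chain. In particular, the states of an HMM form a Markov chain given the observations.

We use Pinsker's inequality $\|p-q\|_1^2\le2KL(p\|q)$ and three further facts.

**(F1)** If $q(s)\ge e^{-\Lambda}$ for all $s$ and $\Lambda\ge1$, then $KL(p\|q)\le\Lambda\|p-q\|_1$ [Even-Dar et al., 2007, Lemma 3.10].

**(F2)** For two joint laws $Q,Q'$ of a pair $(X,W)$, the triangle inequality gives
$$E_Q\|Q(\cdot|W)-Q'(\cdot|W)\|_1\le2\|Q-Q'\|_1 .$$

**(F3)** Let $Y=U+\sqrt\tau\,W$, where $U$ is a square-integrable random vector and $W$ is an independent standard Gaussian vector. Then [Guo et al., 2005]
$$-\frac{d}{d\log\tau}I(U;Y)=\frac1{2\tau}E\|U-E[U|Y]\|_2^2 .$$

## 3 Approximate Monitoring with One Bit

**Definition 3.1** *Fix for each state an arbitrary interval of length $\eta$ in $[0,1]$. Draw $h(s)$ uniformly from the interval of $s$, independently for each state and once for all time. The resulting* $\eta$-perturbed bit *is the sensor that outputs 1 in state $s$ with probability $h(s)$, and 0 otherwise.*

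The intervals may depend on the HMM, so this is a small random perturbation of an arbitrary binary sensor. Given $h$ and the states, all emissions are independent.

A *schedule* $(L,\rho)$ cuts time into periods of length $L$ and reads the bit in the first $\rho$ steps of each period. The original observations are always read. Let $y_t$ be everything read at time $t$. From now on $b_t$ is the exact law of $s_t$ given $y_0,\dots,y_{t-1}$. It uses all the information in the belief state of the original system, and more.

**Assumption 3.2** *(Accuracy) The agent's model $(\widehat P,\widehat O,\hat h)$ is $\epsilon$-accurate, where $0<\epsilon\le1/2$. That is, for every state $s$, each of*
$$KL(P(\cdot|s)\|\widehat P(\cdot|s)),\qquad KL(O(\cdot|s)\|\widehat O(\cdot|s)),\qquad KL(\mathrm{Ber}(h(s))\|\mathrm{Ber}(\hat h(s)))$$
*is at most $\epsilon$.*

### 3.1 The Belief State Update

We use the update of Even-Dar et al. Let $\widehat U_y$ be Bayes' rule in the agent's model and let $\widehat T$ be its transition operator. The monitor starts from $\hat b_0=\mathtt{Uni}$ and sets
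$$\hat b_{t+1}=(1-\epsilon)\,\widehat T\widehat U_{y_t}\hat b_t+\epsilon\,\mathtt{Uni}. \tag{1}$$

### 3.2 Monitoring the belief state

**Theorem 3.3** *There is an absolute constant $C$ with the following property. Take any HMM with $N$ states, any $\delta\in(0,1/2]$, and any integer $L\ge(N/\eta\delta)^C$. Add an $\eta$-perturbed bit and draw $\rho$ uniformly from $\{1,\dots,L\}$. With probability at least $1-\delta$ over $(h,\rho)$, the following hold for every initial belief $b_0$ and every $t\ge L$.*

*(a) The filter $b'_t$ that uses the exact model but starts from $\mathtt{Uni}$ satisfies*
$$E\|b_t-b'_t\|_1\le4\sqrt N\;2^{-\lfloor t/L\rfloor}.$$

*(b) For every $\epsilon$ and every $\epsilon$-accurate model, with $\Lambda=\log(N/\epsilon)$,*
$$E\big[KL(b_t\|\hat b_t)\big]\le27\Lambda\sqrt{L\epsilon}+\frac{64\Lambda^2L}{t}.$$

Conditioning on $\rho>(1-\sigma)L$ multiplies the failure probability by at most $1/\sigma$. Hence the pause can be limited to a fraction $\sigma$ of the time, at a cost polynomial in $1/\sigma$.

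Neither the randomness of the sensor nor a polynomial dependence on $N$ can be avoided.

**Proposition 3.4** *(a) For every sensor with $\gamma=0$, used alone, there are a transition matrix and two initial beliefs such that, at every time, every monitor has expected KL error at least $\log2$ on one of them.*

*(b) If $P$ is the identity and the only sensor is a bit, every monitor has expected $L_1$ error at least $1-t/(N-1)$ at time $t$ from some initial state.*

**Proof:** (a) A null vector of the observation matrix sums to zero. It is therefore a multiple of $\mu-\nu$, for distributions with disjoint supports. Let the states in the support of $\mu$ move according to $\mu$, and all others according to $\nu$. The initial beliefs $\mu$ and $\nu$ never change, and they give the same law of observations. Finally, $KL(\mu\|\hat b)+KL(\nu\|\hat b)\ge2\log2$ for every $\hat b$.

(b) Two states have biases within $1/(N-1)$. Their readings can be coupled to agree with probability at least $1-t/(N-1)$. When they agree, the two errors sum to at least 2. □

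### 3.3 The Analysis

Fix $h$ and the schedule. Let $y$ denote the record of one whole period, and let $p_x(y)$ be its probability when the period starts in state $x$. Let $b^x_y$ be the belief at the end of that period, and let $\bar b_y$ be the corresponding belief from a uniform start. Define
$$\kappa=\max_x\sum_yp_x(y)\,\|b^x_y-\bar b_y\|_1 .$$

The proof rests on two propositions. The first says that a small $\kappa$ can replace a positive $\gamma$.

**Proposition 3.5** *(Error Accumulation) Suppose $\kappa\le1/(4N^2)$ and let $t=kL$. Then*

*(a) $E\|b_t-b'_t\|_1\le2\sqrt N\,2^{-k}$;*

*(b) given the observations before time $t$,*
$$E\big[KL(b_{t+L}\|\hat b_{t+L})\big]\le KL(b_t\|\hat b_t)+15L\epsilon-\tfrac1{32}\|b_t-\hat b_t\|_1^2 .$$

The second says that at most times, the past bits reveal everything the current state implies about the distant future.

**Proposition 3.6** *(Value of One Bit) There is an absolute constant $C_1\ge1$ with the following property. Let $X_1,\dots,X_{n+1}$ be a Markov chain on $S$. Let $B_1,\dots,B_n$ be its readings by an $\eta$-perturbed bit, with $h$ independent of the chain. Let $M_r$ be the law of $X_{n+1}$ given $X_r$. If $\beta\in(0,1/2]$ and $n\ge(N/\eta\beta)^{C_1}$, then*
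$$\frac1n\sum_{r=1}^nE\big\|M_r-E[M_r\,|\,h,B_1,\dots,B_r]\big\|_1\le\beta .$$

**Proof of Theorem 3.3:** Start a period from a uniform state $s_0$, and let $o=(o_0,\dots,o_{L-1})$. Given $o$, the states $s_0,\dots,s_L$ form a Markov chain independent of $h$.

Let $M$ be the law of $s_L$ given $o$ and $s_{\rho-1}$. No bit is read after time $\rho-1$. For fixed $h$ and $\rho$, the Markov property therefore gives
$$\bar b_y=E[M\,|\,y],\qquad b_y^{s_0}=E[M\,|\,y,s_0].$$
Apply Jensen's inequality and then Proposition 3.6 with $\beta=\delta/(4N^3)$. Averaging over $h$ and $\rho$ as well,
$$E\kappa\le N\,E\|b^{s_0}_y-\bar b_y\|_1\le N\,E\|M-\bar b_y\|_1\le\frac{\delta}{4N^2}.$$
Thus $\kappa\le1/(4N^2)$ with probability at least $1-\delta$. Fix such $h$ and $\rho$.

Part (a) follows from Proposition 3.5(a). By (F2), the last incomplete period costs at most a factor of 2.

For part (b), let $D_t=E[KL(b_t\|\hat b_t)]$. Every entry of $\hat b_t$ is at least $\epsilon/N$, so $D_t\le\Lambda$. Proposition 3.5(b), (F1) and convexity give
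$$D_{(k+1)L}\le D_{kL}+15L\epsilon-\alpha D_{kL}^2,\qquad\alpha=\frac1{32\Lambda^2}.$$
The right side is increasing in $D_{kL}\in[0,\Lambda]$, and its fixed point is $D^*=\Lambda\sqrt{480L\epsilon}$. We may assume $D^*<\Lambda$, since otherwise the claim is trivial. Then $u_k=\max(D_{kL}-D^*,0)$ satisfies $u_{k+1}\le u_k-\alpha u_k^2$, and so $u_k\le1/(\alpha k)$.

Inside a period, $D_t$ grows by at most $5\epsilon$ per step, by the chain rule (2) below applied to a single step. Hence
$$D_t\le D^*+5L\epsilon+\frac{32\Lambda^2}{\lfloor t/L\rfloor},$$
which implies (b) because $L\epsilon\le1$. □

#### Error Accumulation Analysis

**Proof of Proposition 3.5(a):** For row vectors put $(u\wedge v)_{ij}=u_iv_j-u_jv_i$, and let $\|\cdot\|$ be the sum of absolute entries. For distributions,
$$\|u-v\|_1\le\|u\wedge v\|\le2\|u-v\|_1 .$$
Let $A_y$ be the matrix with rows $p_x(y)b^x_y$, and set
$$w(y)=\Big(\sum_xp_x(y)\Big)\Big(\sum_xp_x(y)\|b_y^x-\bar b_y\|_1\Big).$$
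The wedge of any two rows of $A_y$ has norm at most $2w(y)$. Bilinearity then gives $\|uA_y\wedge vA_y\|\le w(y)\|u\wedge v\|$. By Cauchy–Schwarz,
$$\sum_y\sqrt{w(y)}\le N\sqrt\kappa\le\tfrac12 .$$

Let $p$ and $p'$ be the probabilities of a record of $k$ periods under $b_0$ and under $\mathtt{Uni}$. Iterate, starting from $\|b_0\wedge\mathtt{Uni}\|\le2$, and sum over all such records:
$$\sum\sqrt{p\,p'\,\|b_t-b'_t\|_1}\le\sqrt2\;2^{-k}.$$
The claim follows from $p'\ge p/N$ and $\|b_t-b_t'\|_1\le2$. □

**Proof of Proposition 3.5(b):** Update (1) is the exact filter of the model whose transition matrix is $(1-\epsilon)\widehat P+\epsilon\,\mathtt{Uni}$. That model has KL error at most $3\epsilon+\log\frac1{1-\epsilon}\le5\epsilon$ per step.

Consider three laws of $(s_t,y,s_{t+L})$:

- $Q$ is the true model started from $b_t$;
- $Q'$ is the true model started from $\hat b_t$;
- $\widehat Q$ is the monitor's model started from $\hat b_t$.

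Let $K_1$ be the divergence between the laws of $y$ under $Q$ and $\widehat Q$. Let $K_2$ be the expected divergence between their laws of $s_t$ given $(y,s_{t+L})$. The chain rule, applied in both orders, gives
$$K_1+E\big[KL(b_{t+L}\|\hat b_{t+L})\big]+K_2=KL(Q\|\widehat Q)\le KL(b_t\|\hat b_t)+5L\epsilon. \tag{2}$$
By Pinsker's inequality, $\|Q'-\widehat Q\|_1\le\omega:=\sqrt{10L\epsilon}$.

Put $v=b_t-\hat b_t$. The distance between the laws of $(y,s_{t+L})$ under $Q$ and $Q'$ is
$$\sum_y\Big\|\sum_xv(x)p_x(y)b^x_y\Big\|_1\le\sum_y\Big|\sum_xv(x)p_x(y)\Big|+\kappa\|v\|_1\le\sqrt{2K_1}+\omega+\kappa\|v\|_1 .$$
Replacing $Q'$ by $\widehat Q$ adds at most $\omega$, and restoring the variable $s_t$ adds at most $\sqrt{2K_2}$. Therefore
$$\|v\|_1\le\|Q-\widehat Q\|_1\le\sqrt{2K_1}+\sqrt{2K_2}+2\omega+\kappa\|v\|_1 .$$
Since $\kappa\le1/2$, we get $\|v\|_1^2\le32(K_1+K_2+\omega^2)$. Substituting in (2) completes the proof. □

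#### Value of One Bit – The Analysis

A Markov chain is *labeled* if there are functions $c_t:S\to\{0,1\}$ such that, almost surely, $c_t(X_t)$ does not depend on $t$. We call this common value the label and denote it by $Z$.

**Theorem 3.7** *(Separation) There is an absolute constant $C_2$ with the following property. Let $X_1,\dots,X_T$ be a labeled Markov chain on $S$, read by an $\eta$-perturbed bit with $h$ independent of the chain. If $\beta\in(0,1/2]$ and $T\ge(N/\eta\beta)^{C_2}$, then some function of $(h,B_1,\dots,B_T)$ equals $Z$ with probability at least $1-\beta$.*

We first deduce the proposition from this theorem.

**Proof of Proposition 3.6:** Let $T$ be the length given by Theorem 3.7 for error $\beta'=\beta/(4N)$. Fix a state $s$. The sequence $M_r(s)$ is a martingale in $[0,1]$. Hence the numbers
$$\Delta_r=E\big(M_r(s)-M_{r-T+1}(s)\big)^2,\qquad T\le r\le n,$$
sum to at most $T$.

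Fix $r\ge T$. For $q\in[0,1]$ put
$$c_t(x)=\mathbf 1\{\Pr(X_{n+1}=s\,|\,X_t=x)>q\}.$$
Let $G_q$ be the event that $c_t(X_t)$ is constant for $r-T<t\le r$. The integral $\int_0^1\Pr(G_q^c)\,dq$ is the expected oscillation of $M_t(s)$ over these times. By Doob's inequality it is at most $4\sqrt{\Delta_r}$.

Conditioned on $G_q$, this stretch of the chain is a labeled Markov chain independent of $h$. Theorem 3.7 therefore guesses $\mathbf 1\{M_r(s)>q\}$ with error at most $\beta'+\Pr(G_q^c)$. Integrating the guess over $q$ estimates $M_r(s)$ from $(h,B_1,\dots,B_r)$ with mean absolute error at most $\beta'+4\sqrt{\Delta_r}$. The conditional expectation has at most twice this error.

Sum over $s$ and average over $r$. The left side of the proposition is at most
$$\frac{2T}n+2N\Big(\beta'+4\sqrt{T/n}\Big),$$
which is at most $\beta$ once $n\ge400N^2T/\beta^2$. □

It remains to prove Theorem 3.7. We first obtain a constant error, allowing the sensor to depend on the first state, and then amplify.

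In the next two lemmas $X=(X_1,\dots,X_n)$ is a labeled Markov chain. A random vector in $\mathbb R^S$ is *admissible* if it is conditionally independent of $X$ given $X_1$. We also regard each $c_t$ as a vector in $\mathbb R^S$.

The first lemma concerns Gaussian observations. It exploits the fact that moving the sensor in direction $c_t$ shifts the signal at time $t$ by exactly $Z$.

**Lemma 3.8** *Let $f$ be admissible, with a bounded density and all moments finite. Let $V,W$ be independent standard Gaussian vectors in $\mathbb R^n$, independent of $(f,X)$. For $\alpha>0$ put*
$$g=f+\frac\alpha n\sum_tV_tc_t,\qquad U_t=g(X_t),\qquad Y=U+W,\qquad\mathcal D=(g,Y).$$
*Define*
$$v_{t,r}=E\big(E[U_t|\mathcal D,X_1,X_r]-E[U_t|\mathcal D]\big)^2,\qquad\mathcal A=\frac1n\sum_{t,r}v_{t,r},\qquad\mathcal B=E\big\|E[V|g,X_1]\big\|_2^2 .$$
*Then $E\,\mathrm{Var}(Z|\mathcal D)\le\mathcal A+\sqrt{\mathcal A\mathcal B}/\alpha$.*

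**Proof:** Write $\langle\cdot\rangle$, Var and Cov for the mean, variance and covariance given $\mathcal D$. Given $\mathcal D$, the process $X$ is a Markov chain. Set
$$\Psi_t=(Z-\langle Z\rangle)(U_t-\langle U_t\rangle).$$

Let $\partial=\frac n\alpha\frac{\partial}{\partial V_t}$, with $f,X,W$ and the other coordinates of $V$ held fixed. Then $\partial g=c_t$, $\partial Y_u=c_t(X_u)$ and $\partial U_t=Z$. By Bayes' rule, differentiating a posterior mean in $Y_u$ gives a posterior covariance with $U_u$. Thus
$$\partial\langle Z\rangle=F+\sum_uc_t(X_u)\mathrm{Cov}(Z,U_u),\qquad\partial\langle U_t\rangle=F'+\sum_uc_t(X_u)\mathrm{Cov}(U_t,U_u),$$
where $F$ and $F'$ are the derivatives in $g$ along $c_t$.

These derivatives exist and have all moments. Indeed, the joint density of $(g,X_1)$ is a Gaussian convolution along $c_t$, and its logarithmic derivative in that direction is $-\frac n\alpha E[V_t|g,X_1]$. Moreover $F$ and $F'$ are functions of $\mathcal D$, so they are orthogonal to $Z-\langle Z\rangle$ and to $U_t-\langle U_t\rangle$. Gaussian integration by parts in $V_t$ now gives
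$$\begin{aligned}\frac n\alpha E[V_t\Psi_t]=E\,\mathrm{Var}(Z)&-\sum_uE\big[\mathrm{Cov}(Z,c_t(X_u))\,\mathrm{Cov}(U_t,U_u)\big]\\&-\sum_uE\big[\mathrm{Cov}(U_t,c_t(X_u))\,\mathrm{Cov}(Z,U_u)\big].\end{aligned}\tag{3}$$
We sum (3) over $t$ and bound three terms.

*The first sum.* Let $r=\lfloor(t+u)/2\rfloor$. Given $(\mathcal D,X_1,X_r)$, the variables $U_t$ and $U_u$ are independent. Hence
$$E|\mathrm{Cov}(U_t,U_u)|\le\tfrac12(v_{t,r}+v_{u,r}).$$
For fixed $t$, each $r$ arises from at most two values of $u$. So $\sum_{t,u}E|\mathrm{Cov}(U_t,U_u)|\le2n\mathcal A$. The other factor has absolute value at most $1/4$, so this sum contributes at most $n\mathcal A/2$.

*The second sum.* The variable $c_t(X_u)$ is a $\{0,1\}$-valued function of $X_u$, and $Z$ is such a function of $X_t$. By Cauchy–Schwarz, the $(t,u)$ term has absolute value at most $\frac14\sqrt{v_{t,u}v_{u,t}}$. This sum contributes at most $n\mathcal A/4$.

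*The left side.* Admissibility gives $E[V_t|\mathcal D,X]=E[V_t|g,X_1]$. Since $Z$ is a function of $X_1$,
$$E[V_t\Psi_t]=E\Big[E[V_t|g,X_1]\,(Z-\langle Z\rangle)\big(E[U_t|\mathcal D,X_1]-\langle U_t\rangle\big)\Big].$$
The sum over $t$ is at most $\sqrt{\mathcal B\sum_tv_{t,1}}$. This is at most $\sqrt{\mathcal A\mathcal B}$, because $v_{t,1}\le v_{t,r}$ for every $r$.

Dividing by $n$ proves the lemma. □

The quantity $\mathcal A$ measures how fast information about two states is lost as the noise grows, and there are at most $2\log N$ nats to lose. So $\mathcal A$ must be small somewhere in a polynomial range of noise levels. This is the source of the polynomial bound.

**Lemma 3.9** *There is an absolute constant $C_3$ with the following property. Let $\beta\in(0,1/2]$. Let $h$ be admissible, with density at most $1/\beta$ relative to the law in Definition 3.1. If $n\ge(N/\eta\beta)^{C_3}$, then $Z$ can be guessed from $(h,B_1,\dots,B_n)$ with error at most $1/5$.*

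**Proof:** Put
$$\xi=\frac1{100},\qquad\tau_j=\frac{8^j\sqrt n}\xi,\qquad J=\Big\lceil\frac{3\log(N/\beta)+3}{\xi^2}\Big\rceil .$$
Using fresh standard Gaussian vectors $V^{(j)}$, define
$$h_0=h,\qquad h_j=h_{j-1}+\frac{\xi\sqrt{\tau_j}}n\sum_tV^{(j)}_tc_t .$$
Each coordinate of $h_j-h$ is a centered Gaussian, independent of $(h,X)$, with variance at most $2\xi^2\tau_j/n$. Thus
$$E\sum_t\big(h_j(X_t)-h(X_t)\big)^2\le2\xi^2\tau_j. \tag{4}$$
Since $8^J$ is polynomial in $N/\beta$, we can choose $C_3$ so that $2\xi^2\tau_J/n\le\eta^2/N^4$. Write $Y(f,\tau)$ for the vector $(f(X_t))_t$ plus independent Gaussian noise of variance $\tau$ in each coordinate.

*Step 1: choosing a level.* Let
$$I_j=\frac1n\sum_rI\big(X_1,X_r;\;h_j,Y(h,\tau_j)\big).$$
These numbers lie in $[0,2\log N]$, and they are nonincreasing by data processing.

Let $E_j$ be the differential entropy of $h_j$ given $X_1$. It is nondecreasing, and $E_0\ge N\log\eta-\log(N/\beta)$. For an upper bound, compare each coordinate of $h_J$ with the density
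$$\frac{e^{-Nd(x)/\eta}}{\eta(1+2/N)},$$
where $d(x)$ is the distance to that coordinate's interval. The expected distance is at most $\eta/N^2$, so each coordinate has entropy at most $\log\eta+3/N$. Hence $E_J\le N\log\eta+3$.

By the choice of $J$, some $j\in\{1,\dots,J\}$ satisfies
$$I_j-I_{j+1}\le\xi^2\qquad\text{and}\qquad E_j-E_{j-1}\le\xi^2. \tag{5}$$

*Step 2: treating $h_j$ as the true sensor.* Let
$$\tilde I(\tau)=\frac1n\sum_rI\big(X_1,X_r;\;h_j,Y(h_j,\tau)\big).$$
With independent noises on the right sides, we may realize
$$Y(h_j,2\tau_j)=Y(h,\tau_j)+Y(h_j-h,\tau_j),$$
$$Y(h,8\tau_j)=Y(h_j,4\tau_j)+Y(h-h_j,4\tau_j).$$
By (4), each second summand has expected divergence at most $\xi^2$ from pure noise, given $(h,h_j,X)$ and the first summand. Revealing it therefore adds at most $\xi^2$ to each mutual information. It follows that
$$\tilde I(2\tau_j)\le I_j+\xi^2,\qquad I_{j+1}\le\tilde I(4\tau_j)+\xi^2 .$$
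Together with (5), this gives $\tilde I(2\tau_j)-\tilde I(4\tau_j)\le3\xi^2$.

For $\tau\in[2\tau_j,4\tau_j]$ apply Lemma 3.8 with
$$f=h_{j-1}/\sqrt\tau,\qquad g=h_j/\sqrt\tau,\qquad\alpha=\xi\sqrt{\tau_j/\tau}\ge\xi/2 .$$
Use (F3) given $h_j$ and given $(h_j,X_1,X_r)$, and subtract. The result is $-d\tilde I/d\log\tau=\mathcal A/2$. So for some such $\tau$,
$$\mathcal A\le6\xi^2/\log2\le9\xi^2 .$$

A law with mean $\mu$ has divergence at least $\|\mu\|_2^2/2$ from the standard Gaussian. Therefore
$$\mathcal B\le2I(V^{(j)};h_j,X_1)=2(E_j-E_{j-1})\le2\xi^2 .$$
Lemma 3.8 yields $E\,\mathrm{Var}(Z|\mathcal D)\le9\xi$. Since $\min(p,1-p)\le2p(1-p)$, the label can be guessed from $(h_j,Y(h_j,\tau))$ with error at most $18\xi$.

*Step 3: returning to bits.* Feed this test $Y(h,\tau)$ in place of $Y(h_j,\tau)$. By (4) and Pinsker's inequality, its error grows by at most $\xi$.

Next replace $Y(h,\tau)$ by $B+\sqrt\tau\,W$, where $W$ is standard Gaussian. If $\zeta,\zeta'$ are independent $\mathrm{Ber}(u)$ variables, the $\chi^2$ divergence of $\zeta+\sqrt\tau\,W_1$ from $\mathcal N(u,\tau)$ equals
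$$E\,e^{(\zeta-u)(\zeta'-u)/\tau}-1\le\tau^{-2}.$$
Over $n$ steps the KL divergence is thus at most $n/\tau^2\le\xi^2$, and the error again grows by at most $\xi$.

The pair $(h_j,B+\sqrt\tau\,W)$ can be sampled from $(h,B)$, and the total error is at most $20\xi=1/5$. The Bayes rule does at least as well without randomizing. □

**Proof of Theorem 3.7:** Let $\mathbb P$ be the law of $(h,X,B)$, and let $\pi_z=\mathbb P(Z=z\,|\,h,B)$. Suppose that the Bayes error $\theta=E\min(\pi_0,\pi_1)$ exceeds $\beta$. Define a probability law $\mathbb Q$ by
$$\frac{d\mathbb Q}{d\mathbb P}=\frac{\min(\pi_0,\pi_1)}{2\theta\,\pi_Z}\le\frac1\beta .$$
Under $\mathbb Q$, the label is a fair coin independent of $(h,B)$.

Take $\lceil8\log(1/\beta)\rceil$ disjoint windows, each of the length required by Lemma 3.9. They fit inside $\{1,\dots,T\}$ if $C_2$ is large enough. Expand $KL(\mathbb Q\|\mathbb P)\le\log(1/\beta)$ by the chain rule, in the order $h,X_1,B_1,X_2,\dots$. In some window, the variables after the window's first state contribute at most $1/8$.

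Define a law $\mathbb Q'$ for $h$ and this window as follows. Draw $h$ and the first state from $\mathbb Q$, and continue with the transitions and emissions of $\mathbb P$. These do not depend on the earlier past. So, by convexity, the law of $h$ and the window under $\mathbb Q$ has divergence at most $1/8$ from $\mathbb Q'$. By Pinsker's inequality, the two laws differ by at most $1/4$ on every event.

Under $\mathbb Q'$ the window is a labeled Markov chain, and $h$ is admissible with relative density at most $1/\beta$. Lemma 3.9 gives a guess for $Z$ with error at most $1/5$. Under $\mathbb Q$ this guess has error at most $1/5+1/4<1/2$. That is impossible for an independent fair coin. □

## 4 Extension to Sensors Without a Pause

We now add a memoryless, time-invariant sensor, and let $b_t$ be the exact belief given every observation of both sensors. The pause is moved inside the monitor, and a telescoping argument shows that it rarely costs much.

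**Theorem 4.1** *There is an absolute constant $C'$ with the following property. For all $N\ge2$, $m\ge1$ and $\delta\in(0,1/2]$, put*
$$L=\Big\lceil(N/\delta)^{C'\left(1+\frac{\log N}{m\delta}\right)}\Big\rceil .$$
*There are a distribution over sensors with $2m+1$ symbols, depending only on $(N,m,\delta)$, and a monitor such that*
$$E\big[KL(b_t\|\hat b_t)\big]\le\delta$$
*for every HMM with $N$ states, every $b_0$, every $L^{-2}$-accurate model and every $t\ge L$. The expectation includes the draw of the sensor.*

Thus $O(\delta^{-1}\log N)$ symbols give $L=\mathrm{poly}(N/\delta)$, whereas a single sensor that serves all dynamics needs $N$ symbols. For fixed $\delta$, three symbols give a quasipolynomial $L$.

**Proof:** Set
$$k=\lceil3\delta^{-1}\log N\rceil,\quad\sigma=\delta/12,\quad\beta=(\sigma/N)^2,\quad n=\lceil(N/\beta)^{C_1}\rceil,\quad R=3n^2k .$$

*The sensor.* Draw $h_0,\dots,h_{m-1}$ independently and uniformly from $[0,1]^S$. Draw $j$ uniformly from $\{1,\dots,k\}$. The agent knows $j$, and Assumption 3.2 applies to each of the $m$ bits.

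At each step, independently, a *level* $i\in\{1,\dots,k\}$ is selected with probability
$$\lambda_i=\frac1k\,R^{-\lfloor(k-i)/m\rfloor},$$
and with the remaining probability none is selected. If a level $i\le j$ is selected, the sensor outputs the tag $i\bmod m$ and a bit of bias $h_{i\bmod m}(s_t)$. Otherwise it outputs a blank.

*The monitor.* It looks at the last $L_j=\lceil2n/\lambda_j\rceil$ steps. Since $L_j\le3nkR^{(k-1)/m}$, we have $L_j\le L$ for a suitable $C'$. Among these steps it picks a uniformly random time $r$ that carries the tag $j\bmod m$. It runs the Bayes filter of its model over the window from $\mathtt{Uni}$, ignoring the bits with this tag after time $r$. If the result is $\tilde b$, it outputs
$$\hat b_t=(1-\sigma)\tilde b+\sigma\,\mathtt{Uni}.$$
If no such time $r$ exists, it outputs $\mathtt{Uni}$.

*The analysis.* Generate the bits of all levels, including the suppressed ones. Let $\mathcal F_i$ consist of $h_0,\dots,h_{m-1}$ and, before time $t$, the selected levels, the original observations and the bits of levels at most $i$. Put $H_i=H(s_t|\mathcal F_i)\in[0,\log N]$.

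Fix $j$. The levels are independent of the states, so $b_t$ is the law of $s_t$ given $\mathcal F_j$. Therefore
$$E\big[KL(b_t\|\hat b_t)\big]=E[-\log\hat b_t(s_t)]-H_j. \tag{6}$$

Let $G$ be the event that the window selects level $j$ at least $n$ times and never selects a level $i\le j-m$. Chebyshev's inequality and a union bound give
$$\Pr(G^c)\le\frac2n+\frac{L_jk\lambda_j}R\le\frac3n .$$

Fix a sequence of levels in $G$, and let $M$ be the law of $s_t$ given $s_r$ and $\mathcal F_{j-1}$. Inside the window, only level $j$ uses the tag $j\bmod m$. Condition on the other biases and on the other observations in the window. The states at the level-$j$ times, followed by $s_t$, then form a Markov chain independent of $h_{j\bmod m}$.

Suppose first that the window starts from a uniform state. Proposition 3.6 bounds the error of the filter with the exact model, and (F2) with Pinsker's inequality bounds the effect of the model error. For $C'$ large enough,
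$$E\|M-\tilde b\|_1\le\beta+2\sqrt{6L_jL^{-2}}\le2\beta .$$
Any other starting distribution multiplies this bound by at most $N$.

For every $s$ we have
$$\frac{M(s)}{\hat b_t(s)}\le\frac1{1-\sigma}+\frac N\sigma\|M-\tilde b\|_1 .$$
Hence, for each sequence of levels in $G$,
$$E\log\frac{M(s_t)}{\hat b_t(s_t)}\le2\sigma+\frac{2N^2\beta}\sigma=\frac\delta3 .$$
Conditioning on $s_r$ can only reduce entropy. Outside $G$, the loss $-\log\hat b_t(s_t)$ is at most $\log(N/\sigma)$. Together these give
$$E[-\log\hat b_t(s_t)]\le H_{j-1}+\frac\delta3+\frac3n\log\frac N\sigma\le H_{j-1}+\frac{2\delta}3 .$$
Substitute in (6) and average over $j$. The error is at most $(H_0-H_k)/k+2\delta/3\le\delta$. □

## 5 Conclusions and Open Problems

Monitoring does not require a positive value of observation. For every finite system, one generic bit that is read with pauses gives exponential forgetting and an error that stays bounded over time, with constants polynomial in the number of states.

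Three questions remain open. First, we have not shown that the pause can be dropped while keeping both a single bit and a polynomial bound. Theorem 4.1 gives up one or the other. Second, the true degree of the polynomial is unknown, and Proposition 3.4 shows only that it is at least one. Third, our argument needs the dynamics to be independent of $h$. A planner that acts on the bit breaks this independence, and it is not clear what survives in that setting.
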